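# How much must q-means remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sublinear-time versions of Lloyd's algorithm, including the quantum $q$-means algorithm, read the dataset from a memory prepared in advance. We determine how small this memory can be when arbitrary preprocessing is allowed. Consider $n$ vectors in the unit ball of $\mathbb R^d$ and $k\ge2$ clusters of size $\Theta(n/k)$. Let $\varepsilon$ be the error on the new centroids, let $\tau>0$ be the tolerance in the cluster assignment, and let $w=\min\{d,\tau^{-2}\}$. Assume that $\varepsilon$ is small, $n\ge k^2w/\varepsilon^2$, and $w$ is at least polylogarithmic in $k/\varepsilon$. We prove that the smallest memory serving every balanced choice of centroids has

$$\widetilde\Theta\Big(\frac{kd}{\varepsilon^2}+\frac{k^2w^2}{\varepsilon^2}+\frac{k^2wd}{\varepsilon}\Big)$$

bits, with no restriction on running time. For exact assignments, $\widetilde\Omega(k^2d^2/\varepsilon^2)$ bits are necessary. A memory used only once needs $\widetilde\Theta(kd/\varepsilon^2)$ qubits, even if it is an arbitrary quantum state. Hence the quadratic speedup of $q$-means in $1/\varepsilon$ cannot be extended from queries to QRAM size or to circuit size.

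## 1 Introduction

Lloyd's algorithm [17] is the standard heuristic for $k$-means clustering. Given vectors $V=[v_1,\dots,v_n]\in\mathbb R^{d\times n}$ and centroids $C=[c_1,\dots,c_k]$, one iteration sends each vector to its nearest centroid and replaces each centroid by the mean of its cluster.

Kerenidis, Landman, Luongo, and Prakash [13] gave a quantum algorithm, $q$-means, that approximates an iteration in time polylogarithmic in $n$. In the formulation of Cornelissen, Doriguello, Luongo, and Tang [7], an iteration of *$(\varepsilon,\tau)$-$k$-means* has two steps:

1. Give each $v_i$ any label $\ell_i$ in $J_i^\tau(C):=\{j:\|v_i-c_j\|^2\le\min_{j'}\|v_i-c_{j'}\|^2+\tau\}$.
2. For each $j$, return any point within distance $\varepsilon$ of the mean of $\{v_i:\ell_i=j\}$.

For data in the unit ball, their algorithms with exact labels have the following costs.

**Fact 1** ([7]). *If all clusters have size $\Omega(n/k)$, an iteration of $(\varepsilon,0)$-$k$-means can be performed with $\widetilde O(k^2d/\varepsilon^2)$ classical queries, or with $\widetilde O(k^{3/2}d(\sqrt k+\sqrt d)/\varepsilon)$ quantum queries, to a data structure holding $V$.*

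They also give algorithms that exploit $\tau>0$. Their lower bounds are $\Omega(\min\{kd/\varepsilon^2,nd\})$ classical and $\Omega(\min\{kd/\varepsilon,nd\})$ quantum queries.

The algorithms rely on a preprocessed structure with $\Theta(nd)$ cells, which the quantum algorithms keep in a quantum random access memory (QRAM). The lower bounds, however, concern access to the raw entries and column norms. They leave open whether better preprocessing could shrink the QRAM to a size proportional to $1/\varepsilon$. The quantum speedup could then be had without a large memory, whose cost is a main objection to QRAM-based algorithms [12].

### 1.1 Our results

We rule this out and find the optimal memory size up to logarithmic factors. Throughout, data and centroids lie in the unit ball. The centroids are revealed after preprocessing and are promised to produce clusters of size between $n/2k$ and $2n/k$. We write

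$$w:=\min\{d,\tau^{-2}\},\qquad \Phi:=\frac{kd}{\varepsilon^2}+\frac{k^2w^2}{\varepsilon^2}+\frac{k^2wd}{\varepsilon}.$$

A *reusable* memory is a bit string that serves all such centroids, as the structure in [7] does. A *single-use* memory is a random string or a quantum state that has to serve only one set of centroids, chosen independently of its randomness. Our main lower bounds assume

$$k\ge2,\qquad \varepsilon\le 1/A,\qquad w\ge A\log^3(k/\varepsilon),\qquad n\ge k^2w/\varepsilon^2,\tag{$*$}$$

where $A$ is a sufficiently large absolute constant.

| Resource | Lower bound | Upper bound |
|---|---|---|
| Reusable memory | $\widetilde\Omega(\Phi)$ bits | $\widetilde O(\Phi)$ bits |
| Single-use memory | $\widetilde\Omega(kd/\varepsilon^2)$ qubits | $\widetilde O(kd/\varepsilon^2)$ bits |
| Quantum circuit with $V$ hard-wired | size $\widetilde\Omega(\Phi)$ | – |
| The same, with quantum advice | size $\widetilde\Omega(kd/\varepsilon^2)$ | – |

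*Table 1: Resources for one iteration. Lower bounds assume $(*)$ and allow $\tau=0$. Upper bounds assume $\tau>0$. Circuits use a fixed finite gate set. The tildes hide factors polylogarithmic in $n,k,d,1/\varepsilon$ and, in upper bounds, $1/\tau$.*

**Result 1.** *Assume $(*)$ and $\tau>0$. For data in the unit ball and balanced clusters, the optimal reusable memory for $(\varepsilon,\tau)$-$k$-means has $\widetilde\Theta(\Phi)$ bits. The optimal single-use memory has size $\widetilde\Theta(kd/\varepsilon^2)$, whether it is classical or quantum.*

Each term of $\Phi$ is the largest in some range of parameters, and each has its own cause.

- The term $kd/\varepsilon^2$ pays for the coordinates that are averaged.
- The term $k^2w^2/\varepsilon^2$ pays for the labels. About $k$ centroids can cut into one cluster, each in about $w$ independent ways. This forces us to keep about $k^2w/\varepsilon^2$ points, with $w$ bits each.
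- The term $k^2wd/\varepsilon$ arises because the centroids can single out any $kw$ points in high dimension. These points can make up an $\varepsilon$ fraction of a cluster.

For $\tau\le d^{-1/2}$ we have $\Phi=\Theta(k^2d^2/\varepsilon^2)$. Up to logarithms, this is $d$ times the number of *classical* queries in Fact 1, and a uniform sample attains it. For larger $\tau$ the optimal structure is smaller than the sample. It stores two lossy copies of the sample, one for labelling and one for averaging. We do not give a time-efficient implementation of that compression.

One might hope to save memory by returning only the end point of a run. Theorem 19 shows that $\widetilde\Omega(k^2d^2/\varepsilon^2)$ reusable bits are still needed when $k\ge3$, $\varepsilon,\tau\le d^{-5}$, and $d$ is at least polylogarithmic in $k/\varepsilon$. Its hard datasets store their information in the positions of many stable fixed points.

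### 1.2 Related work and future directions

The closest lower bound is due to Liberty, Mitzenmacher, Thaler, and Ullman [16], for sketches of itemset frequencies. Itemsets are halfspaces, so their result gives $\widetilde\Omega(d^2/\varepsilon^2)$ bits for halfspace counting when $1/\varepsilon\le\operatorname{poly}(d)$. This corresponds to two clusters and $\tau=0$. Our second construction uses their idea of querying many blocks at once, which they credit to [5]. We also use the Fourier reconstruction of Dwork and Yekhanin [8]; see [15] for a related sketching bound. The contributions here are the joint dependence on $k,d,\varepsilon,\tau$, the matching structure, and the extensions to whole runs and quantum memories.

Chen et al. [6] analyse uniform sampling for one iteration, and our single-use upper bound is that algorithm with rounding. Bounds on the space [21] and coreset size [11] of clustering concern the value of the cost function rather than the update. Alon and Klartag [3] use Gaussian geometry to compress inner products, and our compression is in the same spirit. Hashemian [10] bounds the size of quantum sketches for nearest neighbours. Our passage from quantum states to short classical descriptions follows Aaronson [1].

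We do not treat constant $\tau$ with $\varepsilon\to0$, which $(*)$ excludes. Nor do we bound the number of queries to a preprocessed memory. It would be interesting to attain size $\widetilde O(\Phi)$ with a fast decoder for every $\tau$.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$ and let $\mathbb B^d$ be the Euclidean unit ball. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. For a list $P=[p_1,\dots,p_m]$ with labels $\ell\in[k]^m$, define

$$S_j(P,\ell):=\frac1m\sum_{i:\ell_i=j}(p_i,1)\in\mathbb R^{d+1}.$$

The mean of cluster $j$ is the first part of $S_j$ divided by its last coordinate.

We use the following known results.

**Fact 2** (Talagrand's inequality [4]). *Let $X_1,\dots,X_m$ be i.i.d. on a finite set. Let $\mathcal F$ be a class of functions with $|f|\le b$ and $\mathbb Ef^2\le\nu$, and put $Z=\sup_{f\in\mathcal F}\big(\frac1m\sum_if(X_i)-\mathbb Ef\big)$. For $x\ge1$, with probability at least $1-e^{-x}$,*

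$$Z\le2\,\mathbb EZ+O\big(\sqrt{\nu x/m}+bx/m\big).$$

*In particular, take i.i.d. vectors with $\|X_i\|\le b$ and $\mathbb E\|X_i\|^2\le\nu$. With the same probability, their average is within $O(\sqrt{\nu x/m}+bx/m)$ of its expectation.*

**Fact 3** (Symmetrisation and vector contraction [14, 18]). *Suppose the functions in Fact 2 have the form $f_u(X)=h_X(\phi_u(X))$, where $\phi_u(X)$ is a vector and $h_X$ is $1$-Lipschitz in the Euclidean norm. With independent uniform signs $\sigma_{ij}$,*

$$\mathbb EZ\le\frac{2\sqrt2}{m}\,\mathbb E\sup_u\sum_{i,j}\sigma_{ij}\,\phi_u(X_i)_j.$$

**Fact 4** (Dual Sudakov inequality [14, Section 3.3]). *Let $\|\cdot\|_*$ be a seminorm on a Euclidean space and let $G$ be a standard Gaussian vector. The Euclidean ball of radius $\rho$ can be partitioned into $\exp\big(O(1+\rho^2(\mathbb E\|G\|_*)^2/\lambda^2)\big)$ parts of $\|\cdot\|_*$-diameter at most $\lambda$.*

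**Fact 5** (Concentration of measure [9, 14], [19, Theorem 5.17]).

- *(a) A $d\times R$ standard Gaussian matrix has expected spectral norm at most $\sqrt d+\sqrt R$.*
- *(b) If $F_1,\dots,F_M$ are $1$-Lipschitz and $G$ is standard Gaussian, then $\mathbb E\max_iF_i(G)\le\max_i\mathbb EF_i(G)+\sqrt{2\ln M}$.*
- *(c) If $F$ is $1$-Lipschitz on $SO(r)$ in the Frobenius norm, then $\Pr[F\ge\mathbb EF+x]\le e^{-(r-2)x^2/24}$ under the Haar measure.*

**Fact 6** (Online learning of quantum states [2, Theorem 1]). *There is a deterministic learner with the following guarantee for any unknown state on $s$ qubits. It is shown two-outcome measurements one at a time. It predicts each acceptance probability and is then told that probability to within $1/60$. Its prediction is wrong by more than $1/20$ at most $O(s)$ times.*

**Claim 7.** *Let $\alpha\ge1/2k$, $\|a\|\le\alpha$, and $\|(a,\alpha)-(a',\alpha')\|\le\eta/k$ with $\eta\le1/4$. Then $\alpha'\ge1/4k$ and $\|a/\alpha-a'/\alpha'\|\le8\eta$.*

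*Proof.* The first bound is immediate. For the second, write $a'/\alpha'-a/\alpha=\big(a'-a+(\alpha-\alpha')a/\alpha\big)/\alpha'$. ∎

### 2.1 Computational models and data structures

**Definition 8** (Valid labels and correct outputs). A labelling $\ell$ is *$\tau$-valid* for $(V,C)$ if $\ell_i\in J_i^\tau(C)$ for all $i$. The centroids $C$ are *balanced* for $V$ if every $\tau$-valid labelling has all cluster sizes in $[n/2k,2n/k]$. An output $c_1',\dots,c_k'$ is *correct* if there is one $\tau$-valid labelling for which each $c_j'$ is within $\varepsilon$ of the mean of cluster $j$.

**Definition 9** (Reusable memory). A reusable memory of size $s$ consists of a map from datasets to $\{0,1\}^s$ and a decoder. Given the string of $V$ and any $C$ balanced for $V$, the decoder must return a correct output with probability at least $2/3$.

**Definition 10** (Single-use memory). A single-use memory of size $s$ is defined in the same way, with the string replaced by one copy of a mixed state $\rho_V$ on $s$ qubits.

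The decoder knows $n,k,d,\varepsilon,\tau$ and has no other access to $V$. It may be quantum and may take any amount of time. Thus Definition 9 covers every algorithm whose oracles are implemented from $s$ stored bits. It also covers randomised preprocessing that works for all centroids at once, since one can fix a successful string.

## 3 Data structures

Our reusable memory starts from a sample of the data and encodes it twice. The first encoding preserves almost all labels, for any centroids. It also determines a small family of possible clusters. The second encoding only has to preserve sums over that family.

**Theorem 11** (Reusable memory). *For all $n,d\ge1$, $k\ge2$ and $\varepsilon,\tau\in(0,1)$, Algorithm 1 is a reusable memory of $\widetilde O(\Phi)$ bits. Its decoder is deterministic.*

> **Algorithm 1.** Reusable memory for $(\varepsilon,\tau)$-$k$-means, with $\eta=\varepsilon/32$.
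>
> *Preprocessing.*
> 1. Choose a list $P$ of $m=\widetilde O(k^2w/\eta^2)$ data points by Lemma 13.
> 2. Store a list $\widetilde P$ in $\mathbb B^d$ satisfying (1).
> 3. Store a list $\overline P$ satisfying (2).
>
> *Iteration on centroids $C$.*
>
> 4. Round each centroid to the net $\mathcal N$ that Lemma 12 gives for $\widetilde P$ and $\gamma=\tau/8$.
> 5. Let $\ell_i$ be the index of the rounded centroid nearest to $\widetilde p_i$, with ties broken by index.
> 6. Return the means of $\overline P$ under the labels $\ell$.

*Proof.* We first construct $\widetilde P$ so that

$$\big|\{i:|\langle c,p_i-\widetilde p_i\rangle|>\tau/16\}\big|\le\eta m/k^2\qquad\text{for every }c\in\mathbb B^d.\tag{1}$$

If $d\le\tau^{-2}$, round each point to a fixed $\tau/16$-net of $\mathbb B^d$. This takes $\widetilde O(mw)$ bits.

Otherwise, put $R=\lfloor\eta m/k^2\rfloor+1$. For $X\in\mathbb R^{d\times m}$, let $\|X\|_*$ be the largest spectral norm of a submatrix formed by $R$ columns. Fact 5 gives $\mathbb E\|G\|_*\le\sqrt d+\sqrt R+\sqrt{2R\ln m}$. Apply Fact 4 with $\rho=\sqrt m$ and $\lambda=\tau\sqrt R/16$.

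In every part that contains a matrix with columns in $\mathbb B^d$, fix one such matrix as its representative. Let $\widetilde P$ represent the part containing $P$. Then (1) holds, because $R$ violations would give $\|P-\widetilde P\|_*>\lambda$. Naming the part takes

$$O\Big(\frac{m\,(d+R\log 2m)}{\tau^2R}\Big)=\widetilde O\Big(\frac{k^2wd}{\eta}+mw\Big)$$

bits.

Next we construct $\overline P$. Let $\mathcal K$ consist of the empty set and all clusters of size at most $3m/k$ that step 5 can produce. This family depends only on $\widetilde P$, and $\log|\mathcal K|\le\log(1+k|\mathcal N|^k)=\widetilde O(kw)$. We require

$$\Big\|\sum_{i\in I}(p_i-\overline p_i)\Big\|\le\frac{\eta m}{k}\qquad\text{for every }I\in\mathcal K.\tag{2}$$

The seminorm $\|X\|_\circ=\max_{I\in\mathcal K}\|\sum_{i\in I}x_i\|$ satisfies $\mathbb E\|G\|_\circ\le\sqrt{3m/k}\,\big(\sqrt d+\sqrt{2\ln|\mathcal K|}\big)$. Apply Fact 4 with $\rho=\sqrt m$ and $\lambda=\eta m/k$. It gives a representative $\overline P$ satisfying (2), named by

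$$O\Big(\frac{k\,(d+\log|\mathcal K|)}{\eta^2}\Big)=\widetilde O\Big(\frac{kd+k^2w}{\eta^2}\Big)$$

bits. Since $mw=\widetilde O(k^2w^2/\varepsilon^2)$, the total size is $\widetilde O(\Phi)$.

It remains to prove correctness. Let $C$ be balanced. The labelling $\ell$ of step 5 is $\tau/4$-valid for $(\widetilde P,C)$. Apply (1) to each of the $k$ centroids. For all but $\eta m/k$ indices, replacing $\widetilde p_i$ by $p_i$ changes each difference of squared distances to two centroids by at most $\tau/4$.

Changing at most $\eta m/k$ labels therefore makes $\ell$ a $\tau/2$-valid labelling of $P$. These changes move each $S_j$ by at most $\sqrt2\eta/k$. By Lemma 13, some $\tau$-valid labelling $\ell^*$ of $V$ satisfies

$$\|S_j(P,\ell)-S_j(V,\ell^*)\|\le3\eta/k\qquad\text{for all }j.$$

The last coordinate shows that every cluster of $\ell$ has at most $(2+3\eta)m/k$ points, so it lies in $\mathcal K$. By (2), $\|S_j(\overline P,\ell)-S_j(V,\ell^*)\|\le4\eta/k$. Claim 7 bounds the error of each returned mean by $32\eta=\varepsilon$. ∎

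The net used above is a standard covering bound for linear functions (compare [20]).

**Lemma 12** (Net of centroids). *For $p_1,\dots,p_m\in\mathbb B^d$ and $\gamma\in(0,1)$, there is a set $\mathcal N\subset\mathbb B^d$ with $\log|\mathcal N|=O(\min\{d,\gamma^{-2}\}\log(2m/\gamma))$ and the following property. Every $c\in\mathbb B^d$ has some $\widetilde c\in\mathcal N$ with $\big|\|p_i-c\|^2-\|p_i-\widetilde c\|^2\big|\le\gamma$ for all $i$.*

*Proof.* A Euclidean $\gamma/4$-net gives the bound in terms of $d$. For the other bound, put $\beta=\gamma/5$ and start with $u=0$. While some $i$ has $|\langle c-u,p_i\rangle|>\beta$, add $\beta p_i$ to $u$ with the sign of this inner product. Each step lowers $\|c-u\|^2$ by at least $\beta^2$, so there are at most $\beta^{-2}$ steps.

Classify $c$ by the final $u$ and by $\lfloor\|c\|^2/\beta\rfloor$. There are at most $(2m+1)^{\beta^{-2}}(1+1/\beta)$ classes. Within a class, squared distances to any $p_i$ differ by at most $5\beta$. Take one point from each class. ∎

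The decoder cannot control which valid label a borderline point receives. The sample must therefore represent the dataset under *every* valid labelling.

**Lemma 13** (Sampling for all valid labellings). *For $\eta\in(0,1)$, there is a list $P$ of $\widetilde O(k^2w/\eta^2)$ data points with the following property. For every balanced $C$ and every $\tau/2$-valid labelling $\ell$ of $P$, some $\tau$-valid labelling $\ell^*$ of $V$ satisfies $\|S_j(P,\ell)-S_j(V,\ell^*)\|\le\eta/k$ for all $j$.*

*Proof.* We choose a number $m\ge8k^2/\eta^2$ below. If $n\le m$, take $P=V$. Otherwise, draw $m$ indices uniformly and independently, and let $P$ list the corresponding points.

Apply Lemma 12 to $V$ with $\gamma=\tau/8$. Round a balanced $C$ to $\widetilde C$ and put $J_i=J_i^{3\tau/4}(\widetilde C)$. Then

$$J_i^{\tau/2}(C)\subseteq J_i\subseteq J_i^\tau(C).$$

Each label lies in at most $2n/k$ of the sets $J_i$, because a valid labelling may use it wherever it is allowed. The number $M$ of systems $(J_i)_i$ arising in this way satisfies $\log M=\widetilde O(kw)$.

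Fix one system. For $u=(u_1,\dots,u_k)$ with $u_j\in\mathbb R^{d+1}$ and $\sum_j\|u_j\|\le1$, define

$$f_u(i)=\max_{j\in J_i}\langle u_j,(v_i,1)\rangle,\qquad Z=\sup_u\Big(\frac1m\sum_{i\in P}f_u(i)-\frac1n\sum_{i\in[n]}f_u(i)\Big).$$

We have $|f_u|\le\sqrt2$ and $\mathbb Ef_u^2\le\sum_j2\|u_j\|^2\cdot\frac2k\le\frac4k$. The maximum is $1$-Lipschitz, so Fact 3 and the vector case of Fact 2 give

$$\mathbb EZ\le\frac{2\sqrt2}m\,\mathbb E\max_j\Big\|\sum_{i\in P:\,j\in J_i}\sigma_{ij}(v_i,1)\Big\|=O\Big(\sqrt{\frac{\log k}{km}}+\frac{\log k}m\Big).$$

Apply Fact 2 with $x=\ln(2kM)$ and take a union bound over the systems. For a suitable $m=\widetilde O(k^2w/\eta^2)$, with probability at least $1/2$ all systems have $Z\le\eta/2k$. Fix such a sample.

Now take $C$ and $\ell$ as in the statement. Write $S=(S_1,\dots,S_k)$, and let $\mathcal Z$ be the convex hull of the points $S(V,\ell')$ with $\ell_i'\in J_i$ for all $i$. For every $u$ as above,

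$$\langle u,S(P,\ell)\rangle\le\frac1m\sum_{i\in P}f_u(i)\le\frac1n\sum_{i\in[n]}f_u(i)+\frac\eta{2k}=\max_{z\in\mathcal Z}\langle u,z\rangle+\frac\eta{2k}.$$

These $u$ form the dual unit ball of the norm $\max_j\|z_j\|$. By convex separation, some $z\in\mathcal Z$ is within $\eta/2k$ of $S(P,\ell)$ in that norm.

Finally, $z=\mathbb E\,S(V,\ell')$ for a random labelling with $\ell'_i\in J_i$. By linearity, we may take its labels to be independent. Then $\mathbb E\sum_j\|S_j(V,\ell')-z_j\|^2\le2/n\le(\eta/2k)^2$, and some outcome is the required $\ell^*$. ∎

**Remark 14.** For $0<\tau\le d^{-1/2}$, the rounded sample itself has size $\widetilde O(\Phi)$. Exact labels on a sufficiently fine rounding are $\tau/2$-valid for the sample. The algorithms of Fact 1 can therefore be run directly on it.

**Theorem 15** (Single-use memory). *For $k\ge2$ and $\varepsilon,\tau\in(0,1)$, there is a classical single-use memory of $\widetilde O(kd/\varepsilon^2)$ bits.*

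*Proof.* Round every data point to a fixed $\min\{\tau/4,\varepsilon/2\}$-net of $\mathbb B^d$, and store $O(k\log k/\varepsilon^2)$ independent uniform samples. For balanced $C$, label each point by the centroid nearest to its rounded version. This labelling is $\tau$-valid.

The summands of each $S_j$ have second moment at most $4/k$. By Fact 2, with probability at least $2/3$ the sample estimates every $S_j$ of the rounded data to within $\varepsilon/16k$. Claim 7 gives error $\varepsilon/2$ in the means, and rounding adds at most $\varepsilon/2$. ∎

## 4 Lower bounds for reusable memory

Call two datasets *separated* if some $C$ is balanced for both and no output is correct for both. Separated datasets must receive different strings. A pairwise separated family $\mathcal F$ therefore forces $s\ge\log_2|\mathcal F|$.

We obtain such families from codes. A Hamming ball of radius $M/4$ contains at most an $e^{-M/8}$ fraction of $\{0,1\}^M$. By greedy selection, any set containing half of all strings has $\frac12e^{M/8}$ members at pairwise distance at least $M/4$. We call such a subset a *code*. We also fix unit vectors $a_1,\dots,a_k$ in dimension $O(\log k)$ with $|\langle a_i,a_j\rangle|\le1/10$ for $i\ne j$. Normalised random sign vectors have this property.

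Let $h=\lfloor k/2\rfloor$ and $r=\lfloor d/4\rfloor$. An *array* has $h^2$ cells $(g,j)\in[h]^2$, each holding $L$ items. An item has an *address* $p\in\mathbb B^r$ and a *payload* $u\in\mathbb B^r$. Shorter vectors are padded with zeros. The next lemma lets $h$ centroids cut independently into the $h$ cells of a row.

**Lemma 16** (From arrays to datasets). *Assume $(*)$ and $L\le w/\varepsilon^2$. One can map each array to a dataset of $n$ points, and each query $q_1,\dots,q_h\in\mathbb B^r$ to centroids balanced for all these datasets, so that the following hold.*

1. *Each item appears in the same number of copies. In a $\tau$-valid labelling, a copy from cell $(g,j)$ is either kept (label $g$) or cut (label $h+j$). It is kept if $\langle q_j,p\rangle<-12\tau$ and cut if $\langle q_j,p\rangle>12\tau$.*
2. *Let $\theta$ be the fraction of copies in row $g$ that are kept. Let $\pi$ be the sum of their payloads divided by the number of copies in the row. For two validly labelled datasets, the means of cluster $g$ differ by at least $|\theta-\theta'|/16$. If $\theta=\theta'$, they differ by at least $\|\pi-\pi'\|/12$.*

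*Proof.* Let $\kappa=\lfloor n/((h+k)hL)\rfloor\ge1$. For an item in cell $(g,j)$, take $\kappa$ copies of

$$\tfrac13\,(a_g+a_{h+j},\ p,\ u,\ 0,\ 0).$$

Divide the remaining points as evenly as possible among the $k$ *anchors* $\frac13(a_j,0,0,1,0)$. Put $\widehat q_{h+j}=q_j$ for $j\in[h]$, and $\widehat q_j=0$ for all other indices. The centroids are

$$c_j=\tfrac12\Big(a_j,\ \tfrac14\widehat q_j,\ 0,\ 0,\ \tfrac14\sqrt{1-\|\widehat q_j\|^2}\Big).$$

All these vectors fit in $\mathbb B^d$ by $(*)$.

The centroids have equal norms. So a label is valid exactly when its score $6\langle v,c_j\rangle$ is within $3\tau$ of the largest score. An anchor scores $1$ for its own label and at most $0.1$ for any other. For an item in cell $(g,j)$:

- label $g$ scores $1+\langle a_g,a_{h+j}\rangle\ge0.9$;
- label $h+j$ scores the same amount plus $\langle q_j,p\rangle/4$;
- every other label scores at most $0.45$.

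Since $(*)$ gives $\tau<0.1$, this proves part 1.

The items account for at most $n/3$ points. Thus each cluster has between $\lfloor2n/3k\rfloor$ and $\lceil n/k\rceil$ anchors. It has at most $\kappa hL\le3n/4k$ other points. As $n\ge6k$, the centroids are balanced.

By the choice of $\kappa$, cluster $g$ has $\omega\kappa hL$ anchors for some fixed $\omega\in[1,3]$. The third and fourth blocks of its mean are $(\pi,\omega)/(3(\omega+\theta))$. Part 2 follows from $\omega/(3(\omega+1)^2)\ge1/16$ and $3(\omega+\theta)\le12$. ∎

For $y\in\{0,1\}^t$ and $z\in\{-1,0,\dots,t\}$, let $H_{y,z}=\{x\in\{0,1\}^t:\langle x,y\rangle\le z\}$. Note that $H_{y,-1}$ is empty.

**Lemma 17.** *For $t\ge1$ and any vector-valued function $f$ on $\{0,1\}^t$, there are $y,z$ with*

$$\Big\|\sum_{x\in H_{y,z}}f(x)\Big\|\ge\frac1{3t}\Big(\sum_x\|f(x)\|^2\Big)^{1/2}.$$

*Proof.* By Parseval's identity, some $y$ has $\|\sum_x(-1)^{\langle x,y\rangle}f(x)\|^2\ge\sum_x\|f(x)\|^2$. Moreover,

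$$(-1)^{\langle x,y\rangle}=(-1)^t\,\mathbf 1[x\in H_{y,t}]+\sum_{z=0}^{t-1}2(-1)^z\,\mathbf 1[x\in H_{y,z}].$$

The absolute values of the coefficients sum to $2t+1\le3t$. The triangle inequality finishes the proof. ∎

**Theorem 18.** *Assume $(*)$, with $\tau\ge0$. Every reusable memory has $\Omega(\Phi/\log^8(1/\varepsilon))$ bits.*

*Proof.* Let $t$ be the largest integer with $t2^{t/2}\le1/(800\varepsilon)$, and put $N=2^t$. Then $t=\Theta(\log(1/\varepsilon))$ and $N=\Theta(1/(\varepsilon t)^2)$. By $(*)$ we may assume $w\ge20000\,t^3$. We build one separated family for each term of $\Phi$.

**First family: information in the payloads.** Index the items of each cell by $x\in\{0,1\}^t$, so that $L=N$. Item $x$ has address $(x,1)/\sqrt{t+1}$. Its payload $u_{g,x}\in\{\pm r^{-1/2}\}^r$ is the same in all cells of row $g$. The $hNr$ signs range over a code.

For a pair $(y,z)$, set every $q_j=(y,-z-\frac12)/2t\in\mathbb B^r$. Each inner product with an address has absolute value at least $1/(4t\sqrt{t+1})>12\tau$. Hence the valid labelling is unique, and it keeps exactly the items in $H_{y,z}$.

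Two codewords differ in at least a quarter of the signs of some row $g$. In that row, $\sum_x\|u_{g,x}-u'_{g,x}\|^2\ge N$. Lemma 17 gives a query with $\|\pi-\pi'\|\ge1/(3t\sqrt N)$. By Lemma 16, the means of cluster $g$ differ by at least

$$\frac1{36\,t\sqrt N}>22\varepsilon.\tag{3}$$

The family is therefore separated, and $s=\Omega(hNr)=\Omega(kd/(\varepsilon^2t^2))$.

**Second family: information in the addresses.** Let $D=\lfloor w/(20000\,t^3)\rfloor$. Index the items of each cell by $(b,x)\in[D]\times\{0,1\}^t$, so that $L=DN$. Each item has payload zero and a secret string $\xi=\xi(g,j,b,x)\in\{0,1\}^D$. The $h^2D^2N$ secret bits range over a code.

A query chooses one coordinate $l\in[D]$ and a pair $(y_{jb},z_{jb})$ for every block $(j,b)$. With $e_b$ denoting standard basis vectors, the addresses and queries are

$$p=\frac{\big(e_b\otimes(x,1),\ \xi/\sqrt D\big)}{\sqrt{t+2}},\qquad q_j=\frac1{3t}\Big(\frac1{\sqrt D}\sum_be_b\otimes\big(y_{jb},-z_{jb}-\tfrac12\big),\ 2t\,e_l\Big).$$

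Both have norm at most $1$ and dimension $D(t+2)\le r$. Their inner product is

$$\langle q_j,p\rangle=\frac{\langle x,y_{jb}\rangle-z_{jb}-\frac12+2t\,\xi_l}{3t\sqrt{(t+2)D}}.$$

Its absolute value exceeds $12\tau$ by the choice of $D$. So an item is kept exactly when $x\in H_{y_{jb},z_{jb}}$ and $\xi_l=0$.

Take two codewords. By averaging, there are $g$ and $l$ for which they differ in at least $hDN/4$ of the bits $\xi_l(g,j,b,x)$. Let $\Delta_{jb}\le N$ count these differences in block $(j,b)$. Lemma 17 gives a pair $(y_{jb},z_{jb})$ for which the numbers of kept items in this block differ by at least

$$\frac{\sqrt{\Delta_{jb}}}{3t}\ge\frac{\Delta_{jb}}{3t\sqrt N}.$$

The differences of one sign contribute at least half of the total. Switch off the other blocks by setting $z_{jb}=-1$. This gives

$$\frac1{hDN}\Big|\sum_{j,b}\ \sum_{x\in H_{y_{jb},z_{jb}}}(\xi_l-\xi'_l)(g,j,b,x)\Big|\ge\frac1{24\,t\sqrt N}.\tag{4}$$

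The left side is $|\theta-\theta'|$ and the right side exceeds $32\varepsilon$. By Lemma 16 the family is separated. Hence $s=\Omega(h^2D^2N)=\Omega(k^2w^2/(\varepsilon^2t^8))$.

**Third family: information in the directions of individual points.** Now let $D=\lfloor w/20000\rfloor$ and $L=\lfloor D/(300\varepsilon)\rfloor\ge D$. If $L>(r-1)/256$, then $d=O(w/\varepsilon)$, and the third term of $\Phi$ is at most a constant times the second. So assume $L\le(r-1)/256$.

A *frame* is an $(r-1)\times L$ matrix with orthonormal columns. Fix a frame $F$, and let $F'$ consist of the first $L$ columns of a Haar-random rotation. The function $\|F^\top F'\|_F$ is $1$-Lipschitz in the rotation. Its mean square is $L^2/(r-1)\le L/256$. By Fact 5(c), it exceeds $\sqrt L/8$ with probability $e^{-\Omega(Ld)}$. Greedy selection therefore gives $Q=e^{\Omega(Ld)}$ frames such that any two distinct ones satisfy

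$$\|F^\top F'\|_F^2\le L/64.\tag{5}$$

Put one of these frames in each cell. Its columns $f_i$ give items with addresses $(f_i,1)/\sqrt2$ and payload zero. At most $2^{h^2}Q^{h^2/2}$ arrays agree with a given array in more than half of the cells. A second greedy selection thus gives $Q^{h^2/2}/2^{h^2}=e^{\Omega(h^2Ld)}$ arrays, any two of which differ in at least half of the cells.

Take two such arrays, and a row $g$ in which at least $h/2$ cells differ. Let $F,F'$ be their frames in cell $(g,j)$. Choose a uniform $D$-element set $I\subseteq[L]$ and uniform signs $\sigma_i$, and put

$$\zeta=\frac1{\sqrt D}\sum_{i\in I}\sigma_if_i,\qquad q_j=\frac12\Big(\zeta,\ -\frac1{2\sqrt D}\Big).$$

We have $1/(8\sqrt{2D})>12\tau$. So an item with direction $f$ must be cut if $\langle\zeta,f\rangle\ge3/(4\sqrt D)$, and must be kept if $\langle\zeta,f\rangle\le1/(4\sqrt D)$.

For $F$, all labels are forced. The cut items are those with $i\in I$ and $\sigma_i=1$, and there are $D/2$ of them on average. For a column $f'$ of $F'$, we have $\mathbb E\langle\zeta,f'\rangle^2=\|F^\top f'\|^2/L$. If $F'\ne F$, Markov's inequality and (5) bound the expected number of its items that may be cut by

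$$16D\,\|F^\top F'\|_F^2/L\le D/4.$$

So some choice of $q_j$ cuts at least $D/4$ more items from $F$ than any valid labelling can cut from $F'$. If $F'=F$, the counts agree.

Make these choices separately for every $j$. All valid labellings then satisfy $\theta'-\theta\ge D/(8L)>32\varepsilon$. The family is separated, and $s=\Omega(h^2Ld)=\Omega(k^2wd/\varepsilon)$.

The largest of the three bounds proves the theorem. ∎

In these constructions, the second iteration may erase what the first one revealed. To prevent this, we add points that make each cutting centroid reproduce its own query. A *run* is a sequence of iterations of $(\varepsilon,\tau)$-$k$-means, each starting from the previous output.

**Theorem 19** (Whole runs). *Let $k\ge3$, $0<\varepsilon\le d^{-5}$, $0\le\tau\le d^{-5}$, and $d\ge A\log^5(kd/\varepsilon)$. The following holds for some $n=\operatorname{poly}(kd/\varepsilon)$. Suppose that, from an $s$-bit string computed from $V$ and any initial centroids, a decoder returns with probability at least $2/3$ the final centroids of some run of positive length. Then*

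$$s=\Omega\Big(\frac{k^2d^2}{\varepsilon^2\log^6(1/\varepsilon)}\Big).$$

*This holds even if the initial centroids are promised to produce one fixed partition, into clusters of size $n/k$, in every iteration of every run.*

*Proof.* We work in the ball of radius $2$ with errors $2\varepsilon$ and $4\tau$, and halve all vectors at the end. Put $\Lambda=\log(kd/\varepsilon)$ and $h=\lfloor k/3\rfloor$. Let $t$ be the largest integer with $t^22^{t/2}\le1/(50000\,\varepsilon)$. Set $N=2^t$ and $D=\lfloor d/(8t+8)\rfloor$.

Use secrets $\xi(g,j,b,x)$ and queries $\big(l,(y_{jb},z_{jb})\big)$ as in the second family. By Hoeffding's inequality and a union bound, at least half of all secrets satisfy

$$\Big|\sum_{x\in H_{y,z}}(-1)^{\xi_l(g,j,b,x)}\Big|=O(\sqrt{N\Lambda})\qquad\text{for all }g,j,b,l,y,z.\tag{6}$$

Choose the code among these secrets.

**Items.** Put $\alpha=2\langle x,y_{jb}\rangle-2z_{jb}-1$. For each $(g,j,b,x)$, create three items with payloads $1,-1,0$ and respective values

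$$\alpha+4t\,\xi_l,\qquad\alpha+4t(1-\xi_l),\qquad-\alpha.$$

The values are odd integers of absolute value at most $7t$. Exactly one is negative, and we call that item kept. Its payload is $(-1)^{\xi_l}$ if $x\in H_{y_{jb},z_{jb}}$, and $0$ otherwise.

Describe the query for column $j$ by $D(2t+2)$ bits: each $y_{jb}$, each $z_{jb}+1$ in unary, and the indicator vector of $l$. An item's value is an affine function of these bits. Its coefficients, including the constant term, have total absolute value at most $4tD+4t+3\le d$. Convert the bits to signs and append a constant $1$. The value becomes $\langle q_j,p\rangle$, where $q_j\in\{\pm1\}^r$ with $r:=D(2t+2)+1$. The address $p$ depends only on the item, and $\|p\|\le d$.

**Dataset.** Let $K=hDN$, $W=1000\,trK$, $\lambda=K/W$, and $\eta=\lambda/(8d^2)$. For $j\in[h]$, take the initial centroids

$$c_{h+j}=(a_{h+j},\ \lambda q_j,\ 0,\ 0),\qquad c_{2h+j}=(a_{2h+j},\ -\lambda q_j,\ 0,\ 0).$$

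For every other index, take $c_j=(a_j,0,0,\lambda\sqrt r)$. There are three kinds of points, with the following intended labels.

- An item in cell $(g,j)$ gives $r$ copies of $(a_g+a_{h+j},\eta p,u,0)$. They go to $g$ if the item is kept, and to $h+j$ otherwise.
- For $j\in[h]$, $i\in[r]$ and $\sigma=\pm1$, take $K$ copies of $(a_{h+j}+a_{2h+j},\sigma e_i,0,0)$. They go to $h+j$ if $\sigma=(q_j)_i$, and to $2h+j$ otherwise.
- Anchors fill each cluster up to $W$ points. Their second and third blocks are zero. Their first and fourth blocks are chosen so that those blocks of the cluster mean agree with $c_j$.

The number of points that each cell contributes to each cluster is fixed. So the anchors depend on neither the query nor the secret. At most a $0.003$ fraction of a cluster consists of non-anchors. Hence the first block of its anchor is within $0.01$ of $a_j$.

Points of the second kind contribute exactly $\lambda q_j$ and $-\lambda q_j$ to the second blocks of the means of clusters $h+j$ and $2h+j$. Thus the intended means are

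$$\mu_j=c_j+(0,\ \eta\bar p_j,\ \bar u_j,\ 0).$$

Here $\bar p_j$ and $\bar u_j$ are the sums of addresses and payloads in cluster $j$, divided by $W$. We have $\|\bar p_j\|\le d$ and $|\langle q_j,\bar p_{h+j}\rangle|\le7t\cdot2rK/W<1/2$. The three payloads of each triple sum to zero, so (6) gives $|\bar u_j|=O(\sqrt{\Lambda/N})=O(\varepsilon\Lambda^3)$ for all clusters.

**Stability.** Consider the centroids $c_j^*=c_j+(0,\chi\eta\bar p_j,0,0)$ for $\chi\in\{0,1\}$. For an item point $v$ in cell $(g,j)$, expanding the squares gives

$$\|v-c_g^*\|^2-\|v-c_{h+j}^*\|^2=2\lambda\eta\,\langle q_j,\ p-\chi\bar p_{h+j}\rangle+E,\qquad|E|\le4\eta^2d^2=\lambda\eta/2.$$

This has the sign of the item's value and absolute value at least $\lambda\eta/2$. For a point of the second kind,

$$\|v-c^*_{2h+j}\|^2-\|v-c^*_{h+j}\|^2=4\lambda\sigma(q_j)_i+O(\lambda/d).$$

Every other competing label loses by a constant because of the first block. So all intended labels win by a margin $\Omega(\lambda\eta)=\Omega(\Lambda^{-2}d^{-4})$.

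By our assumptions, this margin exceeds $4\tau$ even after each centroid moves by $O(\varepsilon\Lambda^3)$. The case $\chi=0$ covers the initial centroids. The case $\chi=1$ covers all centroids within $2\varepsilon$ of the means $\mu_j$. By induction, every run uses the intended partition forever, and all its outputs are within $2\varepsilon$ of these means.

**Separation.** For two codewords, the argument for (4) applies with the present $h,D,N$. For the resulting row $g$ and query,

$$|\bar u_g-\bar u_g'|\ge\frac{2rK}{W}\cdot\frac1{24\,t\sqrt N}=\frac1{12000\,t^2\sqrt N}>4\varepsilon.$$

The two datasets have no acceptable output in common. Hence $s=\Omega(h^2D^2N)$, which is the stated bound. ∎

## 5 Lower bounds for quantum memory and circuits

Pairwise separation is not enough for quantum memories, because few qubits can hold very many nearly orthogonal states. We use an additional property of the first family: it is separated by only polynomially many queries.

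**Theorem 20.** *Assume $(*)$, with $\tau\ge0$. Every single-use memory has*

$$\Omega\Big(\frac{kd}{\varepsilon^2\log^2(1/\varepsilon)\log(kd/\varepsilon)}\Big)$$

*qubits.*

*Proof.* Use the first family from Theorem 18, and put $\gamma=\varepsilon/\sqrt d$. A *test* specifies a query $(y,z)$, a cluster $g$, a coordinate $l\in[d]$, and a threshold in $\gamma\mathbb Z\cap[-1,1]$. It runs the decoder and accepts if coordinate $l$ of the $g$-th returned centroid is at most the threshold. There are $M=\operatorname{poly}(kd/\varepsilon)$ tests, and each is a two-outcome measurement of the memory.

Given $V$, repeatedly show the learner of Fact 6 a test on which it errs by more than $1/20$ for $\rho_V$. Each time, tell it the acceptance probability rounded to a multiple of $1/60$. The process stops after $O(s)$ steps, so its transcript has $O(s\log M)$ bits. If two datasets have the same transcript, their acceptance probabilities differ by at most $1/10$ on every test.

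Suppose this happens for two distinct members $V,V'$ of the family. Choose a query and a cluster whose means $\mu,\mu'$ satisfy $\|\mu-\mu'\|>22\varepsilon$, as in (3). Let $X$ be the centroid returned for this cluster from $\rho_V$, and define

$$\delta_l^2=\mathbb E\big[(X_l-\mu_l)^2\,\mathbf 1[\|X-\mu\|\le\varepsilon]\big].$$

Then $\sum_l\delta_l^2\le\varepsilon^2$. By Markov's inequality, $\Pr[|X_l-\mu_l|\le4\delta_l]\ge\frac23-\frac1{16}>0.6$. Define $\delta'_l$ from $V'$ in the same way.

If $|\mu_l-\mu_l'|>4\delta_l+4\delta'_l+\gamma$, then a threshold separates the intervals $\mu_l\pm4\delta_l$ and $\mu'_l\pm4\delta'_l$. Its test accepts one state with probability above $0.6$ and the other with probability below $0.4$, which is impossible. So the reverse inequality holds for every $l$, and

$$\|\mu-\mu'\|\le4\varepsilon+4\varepsilon+\gamma\sqrt d=9\varepsilon.$$

This contradicts (3). All transcripts are therefore distinct, and $s\log M=\Omega\big(kd/(\varepsilon^2\log^2(1/\varepsilon))\big)$. ∎

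Finally, suppose that the QRAM is replaced by a circuit compiled for the dataset. The *size* of a circuit is its number of gates plus its number of qubits.

**Corollary 21.** *Assume $(*)$, and fix a finite gate set and a binary input format with at least $\log_2d+4$ fractional bits per entry. Suppose that every dataset has a quantum circuit of size $T$ that maps any balanced centroids in this format to a correct output with probability at least $2/3$. Then $T=\widetilde\Omega(\Phi)$. If the circuit may also start from an arbitrary advice state depending on the dataset, then $T=\widetilde\Omega(kd/\varepsilon^2)$.*

*Proof.* Put $\tau'=\tau+d^{-1/2}$. Rounding the entries of $C$ towards zero into the input format changes each difference of squared distances by less than $d^{-1/2}$. Hence a $\tau$-valid labelling for the rounded centroids is $\tau'$-valid for $C$. In particular, the rounded centroids are balanced whenever $C$ is balanced with tolerance $\tau'$.

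A description of the circuit, which takes $O(T\log T)$ bits, is therefore a reusable memory for $(\varepsilon,\tau')$-$k$-means. If advice is allowed, the description together with the at most $T$ advice qubits is a single-use memory. Replacing $\tau$ by $\tau'$ lowers $w$ by a factor of at most $4$, which we absorb into $A$. Theorems 18 and 20 give the two bounds. ∎
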